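# Complete Causal Discovery from Interventions on a Selected Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are usually run on units that were selected beforehand. Dai et al. (2025) modeled such data by twin graphs and gave a sound discovery algorithm. They left open whether discovery can be made complete, and how to represent the whole equivalence class. We settle both questions. Adapting the clique augmentation introduced for evolutionary selection, we replace each twin graph by a graph without hidden variables. The equivalence class then becomes the solution set of local order constraints, which a greedy elimination solves. The resulting algorithm is sound and complete for edges, involvement in selection, and unknown intervention targets. When the targets are known, causal edges among the selected variables can also become identifiable. We give a complete algorithm for that case, exponential only in the maximum degree, and show that the problem is coNP-complete in general.

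## 1 Introduction

Observation leaves many causal relations undecided, and experiments are the usual remedy (Spirtes et al., 2000). Their subjects, however, are rarely a random sample. A trial enrolls eligible patients, and a perturbation screen uses cells that survived in culture. Selection comes first, and the intervention follows.

Most methods for interventional discovery share one device. They add an indicator that points to the targets, and read invariances across experiments as separations from it (Yang et al., 2018; Jaber et al., 2020; Mooij et al., 2020). Appendix C reviews this work. Dai et al. (2025) showed that the device fails when selection precedes intervention, because selection acted on values that the intervention has since replaced. Their *twin graph* keeps those earlier values as hidden variables. They proved their algorithm, CDIS, sound. Its completeness was left as a conjecture, and a representation of the full equivalence class as an open problem.

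What, then, can be learned from such experiments? Each experiment has its own ancestral graph, with its own skeleton. These graphs constrain one another through a causal model that is not observed, and the usual orientation rules do not account for this.

Our way around the difficulty comes from Dai, Tang, Spirtes and Zhang (2026). Studying evolution, they showed that a hidden history of selection can be replaced by a directed clique on the variables involved in it. They also found this simpler graph more informative than the generic ancestral graph analysis. The world before an intervention is such a history, one generation long. We show that it too collapses into cliques, although the cliques now vary with the experiment.

In §2, we state the model and the problem. In §3, we establish the clique representation, characterize the equivalence class, and give a complete algorithm for unknown targets. In §4, we treat known targets. In §5, we work through an example and bound the numbers of tests and experiments required. We discuss limitations in §6. The theorems are proved in Appendix B.

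## 2 Interventional Selection Model

**Notations on graphs.** We write pa, an and de for parents, ancestors and descendants. A vertex is its own ancestor and descendant. A path $a-b-c$ is an *unshielded triple* if $a,c$ are nonadjacent. It is a *collider* if it is oriented $a\to b\leftarrow c$, and a *noncollider* otherwise. We use these two words only for unshielded triples.

**Notations on selection.** Let $G$ be a DAG on $V\cup S$. Here $V=\{1,\dots,d\}$ indexes the observed variables, and $S$ is any number of childless selection variables. The variables *involved in selection* are $A=\mathrm{an}(S)\cap V$. A *model* consists of $G$ and targets $I_0=\varnothing$ and $I_1,\dots,I_m\subseteq V$, one for each *domain*.

**Definition 1 (Twin graph; Dai et al., 2025).** For a target $I$, let $F=\mathrm{de}(I)\cap V$. The DAG $G^I$ has vertices $\zeta$, $S$, $X_i$ for $i\in V$, and $X_i^*,\epsilon_i$ for $i\in F$. Put $X_i^*=X_i$ for $i\notin F$. The edges are:

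- $X_i\to X_j$ and $X_i^*\to X_j^*$, for each edge $i\to j$ of $G$ within $V$;
- $X_i^*\to s$, for each edge $i\to s$ of $G$ with $s\in S$;
- $\epsilon_i\to X_i$ and $\epsilon_i\to X_i^*$, for $i\in F$;
- $\zeta\to X_i$, for $i\in I$.

We identify $X_i$ with $i$.

**What do the data reveal?** Let $Z_1,Z_2,Z_3\subseteq V$ be disjoint. In $G^{I_k}$, the d-separation $Z_1\perp Z_2\mid Z_3,\zeta,S$ expresses a conditional independence in domain $k$. The d-separation $\zeta\perp Z_1\mid Z_3,S$ expresses that the law of $Z_1$ given $Z_3$ is the same in domains $k$ and $0$. Following Dai et al. (2025), we assume faithfulness and oracle tests for these two kinds of statement. Two models are *equivalent* if all their tests agree.

**What does completeness require?** A complete procedure reports a feature exactly when all equivalent models share it.

**Running example.** Let $G$ have edges $3\to1$, $3\to2$, $3\to4$ and $1\to s\leftarrow2$. The targets are $I_1=\{1\}$, $I_2=\{2\}$ and $I_3=\{3,4\}$. Here $A=\{1,2,3\}$.

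## 3 Model Characterization and Identification

### 3.1 The Markov Properties

A *rooted graph* has a designated set of *roots*. Edges between roots are undirected. All other edges are directed, point to nonroots, and form no directed cycle.

Given $Z=Z_1\cup Z_2\cup Z_3$, its *moral graph* consists of all undirected edges, together with a clique on $\{v\}\cup\mathrm{pa}(v)$ for each nonroot ancestor $v$ of $Z$. We say that $Z_3$ *separates* $Z_1$ from $Z_2$ if it does so in this moral graph.

Let $M=M(G)$ be the following rooted graph on $V$, with roots $A$. Two roots are joined if they are adjacent in $G$ or have a common child in $A\cup S$. Edges into $V\setminus A$ are as in $G$. We write $H$ for the skeleton of $M$ and $\Delta$ for its maximum degree. The neighbors of $v$ in $H$ are $N(v)$, and $N[v]=N(v)\cup\{v\}$.

The *apparent target* of $I$ is
$$T=I\cup\big(A\cap\mathrm{de}(I)\big).$$

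**Definition 2 (Clique-augmented graph).** For each connected component $C$ of $H[A\cap T]$, let $\partial C$ be its set of neighbors in $A\setminus T$. The rooted graph $M^T$ on $V\cup\{\zeta\}$ has roots $A\setminus T$. It is obtained from $M$ by adding $\zeta\to j$ for all $j\in T$ and making each $C\cup\partial C$ a clique. Edges of this clique are undirected within $\partial C$, directed from $\partial C$ to $C$, and directed by increasing index within $C$.

**Theorem 1 (Clique-augmented representation of twin graphs).** For disjoint $Z_1,Z_2,Z_3\subseteq V\cup\{\zeta\}$, the d-separation $Z_1\perp Z_2\mid Z_3,S$ holds in $G^I$ if and only if $Z_3$ separates $Z_1$ from $Z_2$ in $M^T$.

The tests therefore depend on the model only through $M$ and the apparent targets $T_1,\dots,T_m$. We next isolate what they reveal about $M$. Call a vertex *touched* if it lies in some $T_k$.

**Definition 3 (Signature).** The *signature* of a model consists of $H$, the sets $T_k$, the noncolliders of $M$, and the following labels.

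- Each collider $a\to b\leftarrow c$ gives *strict arcs* from $a$ and from $c$ to $b$.
- Each edge between $j\in T_k$ and $u\notin T_k$ gives a strict arc from $j$ to $u$ if $j\to u$ is in $M$. Otherwise it gives a *weak arc* from $u$ to $j$.
- Consider a noncollider $a-b-c$ with $b$ touched. If $a,c\in A$, which forces $b\in A$, all three vertices are *pinned*. Otherwise the triple is *open*.

The *forbidden sets* are the singletons $\{j\}$ for heads $j$ of strict arcs, and the pairs $\{a,c\}$ for open triples $a-b-c$.

A *ranking* is a map $r:V\to\{0,1,2,\dots\}$ whose positive values are distinct. It defines a rooted graph $M_r$ with skeleton $H$ and roots $A_r=r^{-1}(0)$, by directing edges toward the higher rank. Every rooted graph with skeleton $H$ arises in this way. A ranking is a *solution* if:

1. $r(i)\le r(j)$ for every arc, weak or strict, from $i$ to $j$;
2. $r(b)\le\max\{r(a),r(c)\}$ for every noncollider $a-b-c$;
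3. $A_r$ contains every pinned vertex;
4. $A_r$ contains no forbidden set.

**Theorem 2 (Representation of the equivalence class).** The following are equivalent:

- (i) $(G',I')$ is equivalent to $(G,I)$.
- (ii) The two models have the same signature.
- (iii) They have the same apparent targets, and $M(G')=M_r$ for a solution $r$ of the signature of $(G,I)$.

Moreover, every solution arises from an equivalent model.

### 3.2 Model Identification

Call $v\in W$ *removable from* $W$ if three conditions hold: $v$ is not pinned, no arc leads from $v$ into $W$, and there is no noncollider $a-v-c$ with $a,c\in W$. For $B\subseteq V$, start with $W=V$ and delete removable vertices outside $B$ until none is left. The remaining set, $\mathrm{cl}(B)$, does not depend on the order of deletion (Lemma 2).

**Algorithm 1 (Model identification with unknown targets).**

1. Find $H$ and its colliders by the adjacency and collider steps of PC (Spirtes et al., 2000) in domain 0.
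2. For each $k\ge1$ and each $u$, search the subsets $R\subseteq N(u)$ for one with $\zeta\perp u\mid R,S$. Put $u$ in $T_k$ if there is none. Otherwise, each neighbor $j\in T_k$ gives a strict arc from $j$ to $u$ if $j\in R$, and a weak arc from $u$ to $j$ if $j\notin R$.
3. For each noncollider $a-b-c$ with $b$ touched, choose one $k$ with $b\in T_k$. Declare the triple open if a subset of $N(a)$ or of $N(c)$ makes $a,c$ independent in domain $k$. Otherwise pin $a,b,c$.
4. Compute $\mathrm{cl}(B)$ for the empty set, each vertex and each edge. Report the conclusions of Theorem 3.

The *type* of an edge in $M$ is $\to$, $\leftarrow$ or undirected. A feature is *possible* if some equivalent model has it, and *certain* if all do. Write $i\Rightarrow j$ if $i,j$ are adjacent in $H$ and every $T_k$ containing $i$ contains $j$.

**Theorem 3 (Soundness and completeness of Algorithm 1).** Steps 1–3 return the signature. Steps 2–3 use at most $(m+\Delta^2)\,d\,2^\Delta$ tests, each conditioning on at most $\Delta$ variables of $V$. Step 4 takes polynomial time and determines the following, where $i,j$ are adjacent in (a)–(d).

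- **(a) Directed types.** The type $i\to j$ is possible if and only if $j\notin\mathrm{cl}(\{i\})$.
- **(b) Possible selection.** $B\subseteq A$ is possible if and only if $\mathrm{cl}(B)$ contains no forbidden set. Taking $B=\{i,j\}$ decides whether the edge can be undirected.
- **(c) Certain selection.** $v\in A$ is certain if and only if $v\in\mathrm{cl}(\varnothing)$.
- **(d) Causal edges.** The edge $i\to j$ of $G$ is certain if and only if $i\to j$ is the only possible type. It is possible if and only if that type is possible, or the undirected type is possible and $i\Rightarrow j$.
- **(e) Targets.** $j\in I_k$ is possible if and only if $j\in T_k$. It is then certain, except exactly when some $i\in T_k$ has $i\Rightarrow j$ and the edge between $i$ and $j$ can be undirected.

Two implications deserve notice. First, there is a unique smallest set of variables whose involvement in selection explains the data, namely $\mathrm{cl}(\varnothing)$. Selection is confirmed exactly when this set is nonempty. Second, the interventional skeletons never have to be learned. They can be complete graphs even when $H$ is a path.

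## 4 Generalization to Known Targets

We now compare only models with the given targets. A vertex in $T_k\setminus I_k$ must be involved in selection, and the intervention must reach it along causal edges. This constrains the part of $G$ that $M$ hides.

**Definition 4 (Parent sets).** A *parent set* for $j$ is a clique $P$ of $H$, possibly empty, such that $i\Rightarrow j$ for every $i\in P$, and $P\cap T_k\ne\varnothing$ whenever $j\in T_k\setminus I_k$. For $W\subseteq V$, build $\Gamma(W)$ from the empty set by repeatedly adding a vertex of $W$ that has a parent set among the vertices already added.

A *query* asks whether one of the following is possible: $v\in A$, $v\notin A$, a given edge type, or the presence or absence of $i\to j$ in $G$.

The first three are encoded by adding pins, forbidden singletons or strict arcs. For the last, we try each type of the edge. A directed type decides whether $i\to j$ is in $G$. For the undirected type, we pin $i,j$ and keep only those parent sets of $j$ that contain $i$, or only those that avoid it.

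**Algorithm 2 (Model identification with known targets).** Take the signature, encode the query, and pin all vertices of each $T_k\setminus I_k$. Then repeat:

1. Let $A_0=\mathrm{cl}(\varnothing)$. Reject if it contains a forbidden set. Otherwise accept if $\Gamma(A_0)=A_0$.
2. Let $U=A_0\setminus\Gamma(A_0)$. Pick $j\in U$ and put $J=U\cap N[j]$.
3. Find $P\subseteq N(j)\setminus A_0$ such that $\mathrm{cl}(P)$ contains no forbidden set and $J\subseteq\Gamma(A_0\cup P)$. Reject if there is none. Otherwise pin the vertices of $P$.

**Theorem 4 (Soundness and completeness of Algorithm 2).** Algorithm 2 accepts if and only if the queried feature is possible. It runs in time $4^\Delta\,\mathrm{poly}(d,m)$.

**Theorem 5 (Hardness with known targets).** Given a model and an edge of $G$, deciding whether the edge is certain under known targets is coNP-complete. Under the exponential time hypothesis, it cannot be decided in time $2^{o(\Delta)}\mathrm{poly}(d,m)$.

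With unknown targets, the same question takes polynomial time by Theorem 3(d).

## 5 Examples and Results

**The running example.** Here $H$ is the triangle on $1,2,3$ together with the edge $3-4$. The apparent targets are $\{1\}$, $\{2\}$ and $V$.

The first two domains give weak arcs in both directions between 1 and 2, and from 3 to each of them. Hence $\mathrm{cl}(\varnothing)=\{1,2,3\}$, and selection is confirmed. The third domain makes $1-3-4$ open, so $\{1,4\}$ is forbidden and $3\to4$ is certain. Appendix A explains why the approach of CDIS misses this edge.

With known targets, $\{3\}$ is the only parent set for each of 1 and 2. Thus $3\to1$ and $3\to2$ become certain as well.

**Corollary 1 (Number of tests).** For $d=\Delta+1\ge2$, any deterministic procedure that finds the possible edge types needs at least $m\,d\,2^\Delta$ tests in the worst case.

**Corollary 2 (Number of experiments).** Known targets determine all edge types for every $G$ if and only if, for every ordered pair $i\ne j$, some target contains $i$ but not $j$. For $d\ge2$, the fewest experiments that achieve this is the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge d$.

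## 6 Conclusion and Limitations

We have characterized what interventions on a selected population identify, and given complete algorithms for unknown and known targets. As in the original problem, completeness is relative to conditional independences and invariances. Inequality constraints or parametric assumptions may reveal more. We assume faithfulness, no latent confounders in $G$, and selection before intervention. We do not study finite-sample behavior.

## References

- Andersson, Madigan, Perlman (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist.*
- Dai, Ng, Sun, Tang, Luo, Dong, Spirtes, Zhang (2025). When selection meets intervention: Additional complexities in causal discovery. *ICLR*.
- Dai, Tang, Spirtes, Zhang (2026). Causal modeling of selection in evolution. *ICML*.
- Dor, Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. UCLA technical report.
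- Frydenberg (1990). The chain graph Markov property. *Scand. J. Statist.*
- Hauser, Bühlmann (2012). Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*.
- Hou, Park, Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
- Hyttinen, Eberhardt, Hoyer (2013). Experiment selection for causal discovery. *JMLR*.
- Jaber, Kocaoglu, Shanmugam, Bareinboim (2020). Causal discovery from soft interventions with unknown targets. *NeurIPS*.
- Lauritzen, Dawid, Larsen, Leimer (1990). Independence properties of directed Markov fields. *Networks*.
- Luo, Li, Chen, Dai, Zhang (2026). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. *ICLR*.
- Möhring, Skutella, Stork (2004). Scheduling with AND/OR precedence constraints. *SIAM J. Comput.*
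- Mooij, Magliacane, Claassen (2020). Joint causal inference from multiple contexts. *JMLR*.
- Spirtes, Glymour, Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
- Yang, Katcoff, Uhler (2018). Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*.
- Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.*

## A More Elaborations on Motivations

Why not orient each domain by ancestral graph rules and pass the marks between domains? Consider any sound procedure that ignores an interventional domain for as long as both of the following hold:

- the domain's own separations, with $\zeta$ a source, force no mark on an edge within $V$;
- no directed edge has been found in the observational graph.

In the running example, direct the skeleton of $M^{T_3}$ by the order $\zeta,1,2,3,4$ and by the order $\zeta,4,3,2,1$. Neither DAG has a collider, so both represent domain 3. They disagree on every edge within $V$, so that domain forces no such mark.

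Without domain 3 there are no forbidden sets, and $r\equiv0$ is a solution. By soundness, the other domains therefore yield no directed edge. The procedure ignores domain 3 throughout and misses the certain edge $3\to4$.

As we understand CDIS, it is a procedure of this kind, so the example refutes its conjectured completeness. None of our theorems depends on this reading.

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $Z=Z_1\cup Z_2\cup Z_3$. The *family* of a vertex consists of it and its parents. The d-separation holds exactly when $Z_3\cup S$ separates $Z_1$ from $Z_2$ in the union of cliques on the families of all ancestors of $Z\cup S$ (Lauritzen et al., 1990).

To *eliminate* a connected set disjoint from $Z$, delete it and make its outside neighbors a clique. This preserves separation among subsets of $Z$. We reduce both moral graphs to the same graph.

Put $B=\mathrm{an}_G(Z\cap V)\setminus A$ and $E=A\cap(Z\cup\mathrm{pa}_G(B))$. Apart from singletons, the relevant families of $G^I$ are those of:

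- the vertices of $S$;
- $X_i^*$ for $i\in A$;
- $X_j$ for $j\in B\cup\mathrm{an}_G(E)$.

Delete the conditioned vertices $S$. Also delete each $\epsilon_j$ with $j\in B$, whose neighbors already form a clique. On the vertices $X_i^*$, $i\in A$, the moral graph is a copy of $H[A]$.

Fix a component $C$ of $H[A\cap T]=H[A\cap F]$. A directed path of $G$ from $C$ to a vertex of $A$ stays in $A\cap F$, and hence in $C$. Define
$$W_C=\{X_j^*,\epsilon_j:j\in C\}\cup\{X_j:j\in (C\cap\mathrm{an}_G(E))\setminus E\}.$$
This set is connected and disjoint from $Z$. It meets no family of a vertex in $B$. Every family that it meets has its $V$-indices in $C\cup\partial C$. Its outside neighbors therefore lie in $\partial C\cup(C\cap E)\cup\{\zeta\}$, and they include all of $\partial C$.

If $C\cap E=\varnothing$, then $C\cap\mathrm{an}_G(E)=\varnothing$, and the neighbors are exactly $\partial C$.

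Otherwise, each $j\in C\cap E$ is a neighbor through $\epsilon_j$. Such a $j$ has an ancestor $i\in I\cap C$, and the family of $X_i$ joins $\zeta$ to $\epsilon_i$. So the neighbors are exactly $\partial C\cup(C\cap E)\cup\{\zeta\}$.

Eliminating all the $W_C$ leaves the union of:

- $H[A\setminus T]$ and a clique on each $\partial C$;
- a clique on $\partial C\cup(C\cap E)\cup\{\zeta\}$ whenever $C\cap E\neq\varnothing$;
- a clique on $\{j\}\cup\mathrm{pa}_G(j)$ for each $j\in B$, with $\zeta$ included if $j\in I$.

Now consider $M^T$. Its undirected edges give the first item. The families of $B$ give the third, since $T\setminus A=I\setminus A$. The ancestors of $Z$ in $C$ are the vertices up to the last member of $C\cap E$, and that member's family contains all their families. Eliminating those ancestors that lie outside $E$ gives the second item. ∎

### B.2 Proof of Theorem 2

**Lemma 1 (Rooted graphs).**

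- (a) Adjacent vertices cannot be separated.
- (b) A nonroot is separated from a nonadjacent nondescendant by its parents, with or without further nondescendants. Two nonadjacent roots are separated by the root neighbors of either.
- (c) If $R$ separates the ends of an unshielded triple, then the triple is a collider exactly when its center is outside $R$.
- (d) Rooted graphs with the same skeleton and colliders have the same separations.

*Proof.* For (a), the edge lies in the moral graph. For (b), the stated set contains all moral neighbors of the vertex. For (c), a collider with center in $R$ joins its two ends. Both edges of a noncollider lie in the moral graph, so its center must be in $R$.

For (d), rooted graphs are chain graphs whose complexes are the colliders. Our separation is their standard moralization criterion, because any additional root components are disconnected from $Z$. Chain graphs with the same skeleton and complexes have the same separations (Frydenberg, 1990; Andersson et al., 1997). ∎

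**(i) implies (ii).** We show that Steps 1–3 of Algorithm 1 return the signature, using Theorem 1 throughout.

Step 1 is correct by Lemma 1(a)–(c).

In Step 2, vertices of $T_k$ are adjacent to $\zeta$. A vertex $u\notin T_k$ is separated from $\zeta$ by $\varnothing$ if $u\in A$, and by $\mathrm{pa}_G(u)$ otherwise. For a neighbor $j\in T_k$, the triple $\zeta-j-u$ is a noncollider of $M^{T_k}$ exactly when $j\to u$ is in $M$. Lemma 1(c) gives the arcs.

In Step 3, if $a,c\in A$, then $b\in A\cap T_k$, so $a,c$ are adjacent in $M^{T_k}$. Otherwise, take a ranking of $M$. The higher ranked of $a,c$ lies outside $A$, and its parents together with $\zeta$ separate the pair.

**(ii) implies (iii).** A ranking of $M(G')$ solves the signature of its own model.

**(iii) implies (i).** Every solution has the same colliders as $M$. We also record the following fact.

> **(★)** If an unshielded triple with touched center lies in $A_r$ for a solution $r$, then its three vertices are pinned.

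Indeed, the triple is a noncollider, and condition 4 prevents it from being open.

Fix $T=T_k$. By Theorem 1 and Lemma 1(d), it suffices to show that the skeleton and colliders of $M_r^T$ do not depend on the solution $r$.

Two vertices nonadjacent in $H$ are adjacent in $M_r^T$ exactly when a path in $H[A_r]$ with interior in $T$ joins them. A shortest such path is chordless. By (★), all its vertices are pinned, so the same path works for every solution. Hence the skeletons agree.

The parents in $V$ of a vertex of $A_r\cap T$ form a clique of $M_r^T$. So the colliders not involving $\zeta$ are precisely those of $M$ whose ends remain nonadjacent.

The other colliders have the form $\zeta\to j\leftarrow u$, with $j\in T$ and $u\notin T$. An added edge between such vertices always points to $j$. An edge of $H$ points to $j$ exactly when $r(u)\le r(j)$, which its arc determines. Hence the colliders agree.

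**Every solution arises.** Let $G_r$ have the directed edges of $M_r$, a selection child for each vertex of $A_r$, and a common selection child for the ends of each undirected edge. Then $M(G_r)=M_r$. No edge of $G_r$ points into $A_r$, so the targets $T_k$ are their own apparent targets. Thus (iii) holds. ∎

### B.3 Proof of Theorem 3

The next lemma also holds after arcs, pins or forbidden sets are added.

**Lemma 2 (Deletion sequences).**

- (a) $\mathrm{cl}(B)$ is well defined. It is contained in every set reachable from $V$ by deleting removable vertices outside $B$.
- (b) A ranking satisfies conditions 1–3 if and only if its positive vertices can be deleted in decreasing order of rank.

*Proof.* (a) A vertex removable from a set is removable from any subset containing it. Let a maximal deletion sequence end at $W$. Suppose that another sequence avoiding $B$ deletes a vertex of $W$. The first such vertex is removable from a superset of $W$, hence from $W$. This contradicts maximality.

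(b) Under conditions 1–3, the highest remaining vertex of positive rank is removable. Conversely, suppose that the deletions are valid. A deleted vertex is unpinned. It is deleted after the heads of its arcs, and after at least one end of each noncollider centered at it. Constraints whose tail or center has rank zero hold trivially. ∎

Thus the root sets of solutions are exactly the reachable sets that contain no forbidden set. With Theorem 2 and Lemma 2(a), this proves part (b) of the theorem. The set $\mathrm{cl}(\varnothing)$ lies in every root set, including the true $A$, so it is itself a root set. This proves (c).

For (a), suppose that a solution has $r(i)<r(j)$. Its sequence deletes $j$ while $i$ remains, so $j\notin\mathrm{cl}(\{i\})$. Conversely, if $j\notin\mathrm{cl}(\{i\})$, delete down to $\mathrm{cl}(\{i\})$ and continue to $\mathrm{cl}(\varnothing)$. This gives a solution with $r(i)<r(j)$.

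For (d) and (e), an edge of directed type is always an edge of the DAG. Also, $I'_k\subseteq T_k$ in every equivalent model. The model $G_r$ has no causal edges within $A_r$ and has targets $T_k$. It remains to consider edges within the selected set.

If an equivalent model has $i\to j$ within its selected set $A'$, then $i\Rightarrow j$ by the definition of apparent targets. If $j\in T_k\setminus I'_k$, then $j\in A'$ and $j$ has such a parent $i\in T_k$.

Conversely, let $i,j\in A_r$ with $i\Rightarrow j$. Adding $i\to j$ to $G_r$ changes neither $M_r$ nor the apparent targets. If $i\in T_k$, we may then also remove $j$ from the $k$-th target. This proves (d) and (e).

Finally, Step 2 uses at most $md2^\Delta$ tests. Step 3 uses at most $2^{\Delta+1}$ tests for each of at most $d\Delta^2/2$ triples. Each closure takes polynomial time. ∎

### B.4 Proof of Theorem 4

**Lemma 3 (Models with the given targets).** Pin all vertices of each $T_k\setminus I_k$. Then $G'$ is equivalent to $G$ under the given targets if and only if $M(G')=M_r$ for a solution $r$, and $\mathrm{pa}_{G'}(j)$ is a parent set for every $j\in A_r$. Every acyclic choice of parent sets within $A_r$ is realized.

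*Proof.* The parents of a vertex in $A_r$ lie in $A_r$ and form a clique of $H$. By Theorem 2, it remains to express the equality $I_k\cup(A_r\cap\mathrm{de}_{G'}(I_k))=T_k$. It holds exactly when:

- $T_k\setminus I_k\subseteq A_r$;
- $T_k\cap A_r$ is closed under taking children in $A_r$;
- each vertex of $T_k\setminus I_k$ has a parent in $T_k$.

For sufficiency, following parents within $T_k$ must end in $I_k$, by acyclicity. These are the stated conditions. To realize a choice of parent sets, add its edges to $G_r$. This leaves $M_r$ unchanged. ∎

With the query encoded, call $A_r$ *good* if $r$ is a solution and $\Gamma(A_r)=A_r$. By Lemma 3, the feature is possible exactly when a good set exists. So acceptance is correct, and so is rejection in Step 1.

Now suppose that a good set $A_1=A_{r_1}$ exists and that the algorithm reaches Step 3. We prove that some $P$ passes, and that every passing $P$ lies in a good set. Write $N_1[v]=N[v]\cap A_1$. Note that vertices outside $A_0$ are unpinned, so they admit the empty parent set.

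**Part 1: The neighborhoods of $U$.** Choose inclusion-minimal parent sets along an order that builds $\Gamma(A_1)$. They define a DAG on $A_1$.

Each $u\in U$ has an ancestor $x\notin A_0$ in this DAG, since otherwise $u\in\Gamma(A_0)$. The vertex $x$ is unpinned and belongs to a minimal parent set, so it lies in some $T_k$. Edges respect $\Rightarrow$, so $u$ lies in the component $C$ of $H[A_1\cap T_k]$ that contains $x$.

By (★), $N_1[x]$ is a clique. If $v\in C$ is adjacent to $x$, then (★) applied to triples $x-v-y$ gives $N_1[v]\subseteq N_1[x]$. Equality follows because $N_1[x]$ is a clique containing $v$. By connectivity, $N_1[v]=N_1[x]$ throughout $C$.

Thus every $u\in U$ is touched, and $N_1[u]$ is a clique that is not contained in $A_0$. In particular, $N_1[u]=N_1[j]$ for all $u\in J$.

**Part 2: Some set passes.** Let $P_1=N_1[j]\setminus A_0$. Then $\mathrm{cl}(P_1)\subseteq A_1$ contains no forbidden set. The chosen parents of vertices in $J$ lie in $P_1\cup\Gamma(A_0)\cup J$. Induction along the order gives $J\subseteq\Gamma(A_0\cup P_1)$.

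**Part 3: A decomposition.** For a solution $r$, let $L$ be the set of descendants of collider centers in $M_r$. We claim that $L$ does not depend on $r$.

Given $v\in L$, take a shortest directed path $v_0\to\dots\to v_t=v$ from the center of any collider $a\to v_0\leftarrow c$. The path is chordless. If $t\ge1$, then $v_1$ is not adjacent to both $a$ and $c$, since it would otherwise be a collider center itself. Condition 2 now forces the edges of the path, one after another, in every solution. This proves the claim.

Consequently, in every solution, $L$ contains no root and all edges between $L$ and $V\setminus L$ point into $L$.

Call the components of $H[V\setminus(L\cup A_0)]$ *branches*. The neighbors in $A_0$ of a branch form a clique. Otherwise, join two nonadjacent ones by a shortest path through the branch. In a solution with roots $A_0$, the highest vertex of this path would be a collider center outside $L$, which is impossible.

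**Part 4: Any passing set is safe.** Let $P$ pass, and put $Q=N[j]\cap A_0$. The set $P$ is nonempty, because $j\notin\Gamma(A_0)$. The set $\mathrm{cl}(P)$ is the root set of a solution, and $j$ is touched. So (★) shows that $P$ is a clique whose vertices are adjacent to all of $Q$.

Hence $P$ lies in a single branch $Y$. The neighbors of $Y$ in $A_0$ form a clique containing $Q$, and hence $j$, so they are exactly $Q$. The same holds for the branch $Y_1$ that contains $P_1$.

Build a ranking $r'$ that is zero on $A_0$. On each branch, copy the zeros and the relative order from a solution:

- on $Y$, from a solution with roots $\mathrm{cl}(P)$;
- on $Y_1$, if $Y_1\ne Y$, from a solution with roots $A_0$;
- on every other branch, from $r_1$.

Rank $L$ above all other vertices, in the order of $r_1$. At each vertex outside $A_0$, all incident edges have the types they had in a single solution. So conditions 1–3 hold.

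Suppose that $A_{r'}$ contains a forbidden set. This set cannot lie within $A_0$ and one branch, and it cannot lie within $A_1$. It therefore consists of the ends of an open triple $x-b-y$, where $x\in Y$ and $y\in A_1$ lies in a branch other than $Y$ and $Y_1$.

Condition 2 gives $r'(b)=0$, so $b\notin L$. Since $b$ is adjacent to two branches, it lies in $A_0$, and hence in $Q$. For any $x_1\in P_1$, the triple $x_1-b-y$ is then unshielded, lies in $A_1$, and has a touched center. By (★), $x_1$ is pinned, a contradiction. Thus $r'$ is a solution.

Since $A_{r'}\supseteq A_0\cup P$, the set $\Gamma(A_{r'})$ contains $\Gamma(A_0)$, $J$ and $A_{r'}\setminus A_0$. A vertex of $U\setminus J$ lies outside $Q$, so it has no neighbor in $Y\cup Y_1$. Its chosen parents therefore remain in $A_{r'}$. Induction along the order of Part 1 shows that $A_{r'}$ is good.

Each round pins a new vertex, so there are at most $d+1$ rounds. A round tries at most $2^\Delta$ sets, and computing $\Gamma$ takes time $2^\Delta\mathrm{poly}(d,m)$. ∎

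### B.5 Proof of Theorem 5

By Lemma 3, a solution and an acyclic choice of parent sets certify that an edge is not certain. So the problem is in coNP.

Given a 3-CNF formula on $n$ variables, let $V$ consist of the $2n$ literals and two further vertices $y,h$. In $H$, join $h$ to every other vertex, and join any two literals that are not complementary. Let $G$ have the edge $y\to h$ and a common selection child for each edge of $H$. Then $A=V$, and $M$ is the undirected graph $H$. For each clause $c$, let $I_c$ consist of $y$ and the literals of $c$. Then $T_c=I_c\cup\{h\}$.

Every vertex other than $h$ admits the empty parent set. The parent sets for $h$ that avoid $y$ are exactly the consistent sets of literals that meet every clause. By Lemma 3, $y\to h$ is certain if and only if the formula is unsatisfiable.

Since $\Delta=2n+1$, an algorithm with running time $2^{o(\Delta)}\mathrm{poly}(d,m)$ would decide 3-SAT in time $2^{o(n)}$. ∎

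### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Take a complete DAG without selection, with every interventional target equal to $V$. No tested separation holds, and each edge can have all three types.

Fix $k\ge1$, $j\in V$ and $R\subseteq V\setminus\{j\}$. Reorder the DAG so that $\mathrm{pa}(j)=R$, and remove $j$ from $I_k$. Exactly one test changes, namely $\zeta\perp j\mid R$ in domain $k$. The possible types change too, since each edge at $j$ now carries an arc. On the first model, the procedure must therefore make all $md2^{d-1}$ of these tests. ∎

**Corollary 2.** Suppose that the condition holds, and let $i\to j$ be in $M$. Then $j\notin A$, so a target containing $i$ but not $j$ gives a strict arc. The directed edges are therefore exactly the strict arcs. The same is true in every equivalent model with these targets.

Conversely, suppose that every target containing $i$ contains $j$. Consider the models $i\to j$ and $i\to s\leftarrow j$, with all other vertices isolated. They have the same signature and different edge types.

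Finally, the condition says that the sets $\{k:i\in I_k\}$ form an antichain of size $d$. Sperner's theorem gives the stated value of $m$. ∎

## C Related Work

**Interventional discovery.** Without selection, equivalence classes are characterized for known targets (Hauser and Bühlmann, 2012; Yang et al., 2018) and unknown targets (Jaber et al., 2020). Zhang (2008) gives complete orientation rules for one observational distribution with selection and latent variables.

**Interventions under selection.** The closest work is Dai et al. (2025). The model and the notion of equivalence are theirs. They also derive each twin graph's ancestral graph, including the adjacencies in Definition 2, and compare models through these graphs. Luo et al. (2026) study selection after treatment. Hou et al. (2026) study single-target interventions with selection and latent variables.

**Borrowed ideas.** Replacing a hidden selection history by a directed clique is the idea of Dai, Tang, Spirtes and Zhang (2026). Our deletion step adapts the sink elimination of Dor and Tarsi (1992), and resembles the feasibility test for AND/OR precedence constraints (Möhring et al., 2004). In those settings, getting stuck proves inconsistency. Here, the vertices left over are those that must be involved in selection. The ordered-pair condition of Corollary 2 and its Sperner bound appear in Hyttinen et al. (2013) for other model classes.
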